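# Orthogonality without false discoveries: minimax limits of sparse group principal component analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-cellular programs are modelled as orthogonal sparse principal components of the expression of $G$ genes in $T$ cell types. Xu, Lei and Roeder estimate one program from $n$ subjects at rate $(\log G/n)^{1-r/2}$ under hierarchical weak-$\ell_r$ sparsity. We determine how far this extends to $J\ge2$ programs when the estimates must be orthogonal and, with probability at least $1-G^{-2}$, assign no gene to a program that does not contain it. We assume Gaussian data, a fixed number of distinct spikes, fixed sparsity radii, $G\ge n\vee T$ and $\log G=o(n)$. The rate survives if and only if $J\le T+1$ and $r>1$. For $r<1$ the minimax rate is $(\log G/n)^{\gamma/2}$, where $\gamma=1$ for $J\le T+1$, $\gamma=1/(T+1)$ for $J=T+2$, and $\gamma=\exp(-J^{2+o(1)})$ for fixed $T$ and large $J$. If false cell types are also forbidden, the same statements hold with $T$ replaced by $1$. For $r<1$, exactly $\binom J2$ false discoveries must be permitted to restore the original rate.

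## 1. Introduction

A multi-cellular program (MCP) is a pattern of gene expression that varies jointly across the cell types of a tissue. An analysis of single-cell data usually reports several programs, each with a list of genes and cell types. Three properties are desirable. The loadings should be accurate, the lists should contain no false entries, and the programs should be orthogonal, as the principal components (PCs) being estimated are.

Xu, Lei and Roeder (2026) discuss all three in their work on sparse group principal component analysis (SGPCA), where each gene is a group of $T$ coordinates. For one PC they prove an error bound of order $(\log G/n)^{1-r/2}$. Their simulations show small Type I error. They also note that deflation can lose orthogonality, and point out that double thresholding within orthogonal iteration would keep it. This suggests strengthening their theorem so that it gives all three properties for several programs.

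We show that such a strengthening is often impossible, for any method. To see the obstacle, take $\theta$ just below the detection level $\sqrt{\log G/n}$ and consider

$$v_1\propto(1,\,1,\,0,\,\sqrt\theta),\qquad v_2\propto(-\theta,\,0,\,1,\,\sqrt\theta).$$

These vectors are orthogonal, and they remain so if the entry $-\theta$ moves to the second coordinate. A procedure that avoids false discoveries can therefore report neither position. Its two estimates overlap only in the last coordinate, so orthogonality forces it to delete a clearly visible entry. The squared error is then of order $\theta$ rather than $\theta^2$. With more programs, such forced changes can cascade, to an extent that depends on the number of cell types.

We make three contributions, all in the Gaussian spiked model with fixed distinct spikes and under Conditions 3.1 and 3.2.

First, we find the minimax rate, up to constants, among orthogonal estimators with familywise error at most $G^{-2}$. For all $r\in(0,2)$ it is $\Delta^\gamma$. Here $\Delta$ is the inner product that undetectable loadings can carry, and $\gamma$ depends only on $J$ and on the size of the groups being selected.

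Second, we locate a sharp transition. When genes are selected, $T$ cell types prevent cascades among up to $T+1$ programs, and $\gamma=1$. One more program lowers $\gamma$ to exactly $1/(T+1)$. For fixed $T$ and large $J$, $\log(1/\gamma)$ lies between the orders $J^2$ and $J^2\log J$.

Third, we show that the loss comes from combining the requirements. The SGPCA rate is attainable for $J$ programs in $O(np)$ time if orthogonality is dropped, or if $\binom J2$ false discoveries are allowed. For $r<1$, no smaller number suffices.

### 1.1 Other Related Works

Minimax rates for sparse eigenvectors and subspaces are due to Birnbaum et al. (2013), Cai, Ma and Wu (2013), and Vu and Lei (2013). Ma (2013) analyses thresholded orthogonal iteration. These results do not restrict the false discoveries of individual components. Amini and Wainwright (2009) and Lei and Vu (2015) study selection of a single support, where no conflict with orthogonality arises.

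Another line of work computes loadings that are both sparse and orthogonal (Lu and Zhang, 2012; Cory-Wright and Pauphilet, 2022; Cheng and Hu, 2026). Del Pia and Zhou (2026) study its worst-case complexity. The observation closest to ours is that of Cory-Wright and Pauphilet, who remark that imposing a common support on all components creates false discoveries. We know of no earlier lower bound on the statistical cost of orthogonality.

Our exponent is that of an error bound for a system of quadratic equations. Chen, He and Zhang (2022) prove square-root error bounds for orthonormal matrices with sign-constrained columns, and Curtis and Shader (2020) study which patterns allow orthogonality. Our proofs borrow several known devices:

- repeated squaring as a source of small exponents (Sturm, 2000);
- the rank of tridiagonal matrices (Fiedler, 1969);
- harmonious labelling of graphs (Hopcroft and Krishnamoorthy, 1983);
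- error bounds by penalization (Ekeland, 1974);
- counting critical points under few quadratic constraints (Grigoriev and Pasechnik, 2005; Nie and Ranestad, 2009).

### 1.2 Notation and Organization

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. Distances between matrices are Frobenius distances. A matrix $V$ has columns $v_j$ and rows $V_k$. We put $K=\binom J2$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the fixed parameters $J,r,m,\Lambda$. Statistical statements are for sufficiently large $n$.

Section 2 describes the problem and the estimators. Section 3 states the results, Section 4 illustrates them, and Section 5 concludes. All proofs are in Appendices A–D.

## 2. Methodology

We observe independent vectors

$$x_1,\dots,x_n\sim\mathcal N(0,\Sigma_V),\qquad \Sigma_V=I_p+V\Lambda V^\top,\qquad p=GT, \tag{2.1}$$

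where $V\in\mathbb R^{p\times J}$ has orthonormal columns and $\Lambda=\operatorname{diag}(\lambda_1^2,\dots,\lambda_J^2)$. For an estimate with unit columns, the loss is

$$d(\hat V,V)=\sum_{j=1}^J\|\hat v_j\hat v_j^\top-v_jv_j^\top\|_F^2 .$$

Selection is judged at a *resolution* $t\in\{1,T\}$. A *block* is a gene if $t=T$, and a single gene–cell-type coordinate if $t=1$. A *discovery* is a pair $(g,j)$ such that $\hat v_j$ is nonzero on block $g$. It is *false* if $v_j$ vanishes on that block.

For a sparsity index $r\in(0,2)$, put $\varepsilon=\sqrt{\log G/n}$, $N=\lfloor\varepsilon^{-r}\rfloor$ and

$$\Delta=\varepsilon\sum_{k=1}^Nk^{-1/r}\asymp\begin{cases}\varepsilon,&r<1,\\ \varepsilon\log(1/\varepsilon),&r=1,\\ \varepsilon^{2-r},&r>1.\end{cases} \tag{2.2}$$

### 2.1 Thresholding Algorithm

The first stage selects entries and ignores orthogonality. Like SGPCA, it starts from diagonal screening (Johnstone and Lu, 2009) and thresholds twice. Let $\hat\Sigma=n^{-1}\sum_ix_ix_i^\top$ and $A=\hat\Sigma-I$. Let $k_0,C_1,C_2$ be large constants, chosen in this order.

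**Algorithm 1.**

1. *Screening.* Let $I_0$ index the $k_0$ largest diagonal entries of $A$. Choose $P\subset I_0$ of size $J$ to maximize $\det A_{PP}$, and set $\tilde B=A_{\cdot P}A_{PP}^{-1/2}$.
2. *Row thresholding.* Obtain $\check B$ by zeroing the rows of $\tilde B$ with norm at most $C_1\varepsilon$.
3. *Rotation.* Let $\tilde V$ hold the $J$ left singular vectors of $\check B$, in decreasing order of singular value.
4. *Entry thresholding.* Obtain $W$ by zeroing the entries with $|\tilde V_{kj}|\le C_2(\varepsilon+\Delta\|\tilde V_k\|)$.

Only the diagonal and $k_0$ columns of $\hat\Sigma$ are used, so the cost is $O(np)$.

### 2.2 Orthogonalization

For a matrix $W$ with $J$ columns, let

$$Q(W)=(\langle w_i,w_j\rangle)_{i<j}\in\mathbb R^K .$$

A *pattern* $\mathcal S=(S_g)_g$ is a finite list of subsets of $[J]$. Let $\mathcal L_{\mathcal S}$ be the space of matrices made of $t\times J$ blocks whose $g$th block vanishes outside the columns $S_g$. Put

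$$\mathcal Z_{\mathcal S}=\{U\in\mathcal L_{\mathcal S}:Q(U)=0\}.$$

We say that block $g$ *covers* each pair of columns in $S_g$. We orthogonalize the output of Algorithm 1 in one of two ways.

*Within the pattern.* Let $\mathcal S$ record the discoveries of $W$, and replace $W$ by a nearest point of $\mathcal Z_{\mathcal S}$. This adds no discoveries.

*By pivoting.* Set $u_1=w_1$. For $j\ge2$, choose the $j-1$ rows in $I_0$ on which $(u_1,\dots,u_{j-1})$ has the largest absolute determinant. Obtain $u_j$ by changing $w_j$ on those rows so that it is orthogonal to $u_1,\dots,u_{j-1}$. This adds at most $K$ discoveries.

Finally, we normalize the columns. If any step is undefined, we return a fixed orthonormal matrix.

## 3. Statistical Property

**Formal Setup.** The quantities $G$ and $T$ may depend on $n$.

**Condition 3.1.** Model (2.1) holds with fixed $J\ge2$ and fixed $\lambda_1>\dots>\lambda_J>0$. Moreover, $G\ge n\vee T$ and $\log G=o(n)$.

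**Hierarchical Sparsity Assumptions.** We impose the sparsity assumptions of SGPCA on each column, with a common radius.

**Condition 3.2.** The constants $r\in(0,2)$ and $m\ge1$ are fixed. In every column of $V$, and for every $k$, both the $k$th largest gene norm and the $k$th largest absolute entry are at most $mk^{-1/r}$.

Let $\Theta$ be the set of such $V$. When also $T=o(\log G)$, the single-spike bound in Theorem 3.1 of Xu, Lei and Roeder (2026) has order $\varepsilon^{2-r}$ and fails with probability $O(G^{-2})$. We use the same confidence level for selection.

**Key Quantities.** For an integer $F\ge0$, define

$$\mathcal R_t(F)=\inf_{\hat V}\sup_{V\in\Theta}\mathbb E_V\,d(\hat V,V).$$

The infimum is over all estimators with $\hat V^\top\hat V=I_J$ and

$$\sup_{V\in\Theta}\mathbb P_V\big(\hat V\text{ makes more than }F\text{ false discoveries at resolution }t\big)\le G^{-2}. \tag{3.1}$$

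Estimators may know the fixed parameters and use unlimited computation.

The relevant geometric quantity is the worst cost of orthogonalizing within a pattern:

$$\omega_{J,t}(x)=\sup\big\{\operatorname{dist}^2(W,\mathcal Z_{\mathcal S}):\ W\in\mathcal L_{\mathcal S},\ \|W\|_F\le1,\ \|Q(W)\|\le x\big\}.$$

The supremum includes all patterns, with any number of blocks.

**Lemma 3.1.** For $J\ge2$ and $t\ge1$ there is a rational $\gamma(J,t)\in(0,1]$ such that $\omega_{J,t}(x)\asymp x^{\gamma(J,t)}$ for $0<x\le1$. The lower bound is realized by matrices with a bounded number of blocks and nonzero entries. All constants depend only on $J$.

### 3.1 Main Results

**Theorem 3.1 (Minimax rate).** Under Conditions 3.1 and 3.2, for $t\in\{1,T\}$,

$$\mathcal R_t(0)\asymp\Delta^{\gamma(J,t)} .$$

For a small constant $c>0$, the lower bound remains true if orthonormality is relaxed to requiring unit columns and $\inf_{V\in\Theta}\mathbb P_V(\|Q(\hat V)\|\le c\Delta)\ge1/2$.

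**Theorem 3.2 (The exponent).**

(a) If $J\le t+1$, then $\gamma(J,t)=1$.

(b) If $J\ge t+2$, then $\gamma(J,t)\le1/(t+1)$, with equality when $J=t+2$.

(c) There is an absolute constant $C$ such that, for fixed $t$ and $J\to\infty$,

$$(1-o(1))\frac{J^2}{81t^2}\le\log_2\frac1{\gamma(J,t)}\le CJ^2\log J .$$

**Theorem 3.3 (Relaxing one requirement).** Suppose Conditions 3.1 and 3.2 hold and $t\in\{1,T\}$.

(a) With probability at least $1-G^{-2}$, the normalized output $\hat V$ of Algorithm 1 has no false entries, $d(\hat V,V)\lesssim\varepsilon^{2-r}$, and $\|Q(\hat V)\|\lesssim\Delta$.

(b) $\mathcal R_t(K)\lesssim\varepsilon^{2-r}$, and pivoting attains this bound in $O(np)$ time.

(c) If $r<1$ and $F<K$, then $\mathcal R_t(F)\gtrsim\varepsilon$.

**Interpretation of the rate.** The base $\Delta$ is statistical. It measures how far the detectable parts of orthogonal programs can be from orthogonal. The exponent is geometric. A gene shared by at most $T+1$ programs has enough cell types to absorb any change in their inner products. A gene shared by $T+2$ programs must obey a determinant constraint, which can make one inner product proportional to a product of $T+1$ others. By (2.2), $\mathcal R_t(0)\lesssim\varepsilon^{2-r}$ holds exactly when $J\le t+1$ and $r>1$.

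**Remark 3.1 (Approximate orthogonality).** Suppose $r\le1$ or $J\ge t+2$. Among estimators that attain the SGPCA rate and satisfy (3.1) with $F=0$, the smallest possible worst-case deviation from orthogonality has order $\Delta$. This follows from Theorems 3.1 and 3.3(a). The loss of orthogonality is therefore not specific to deflation.

**Remark 3.2 (Weaker error control).** If the familywise error is only required to be at most a fixed $\alpha<1/2$, the risk is still at least $c_\alpha n^{-\gamma(J,t)/2}$. The same order of lower bound holds if the false discovery rate is below a small constant depending on $J$. For $r<1$, this differs from Theorem 3.1 only by a power of $\log G$. The proof is in Appendix D.3.

## 4. An Example with Four Cell Types

The lupus study of Xu, Lei and Roeder involves four cell types. Consider an idealized version in which every gene is measured in all four. For $r<1$ and $\rho=\log G/n$, orthogonal estimates have the following minimax rates.

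| Requirement | $J=2$ | $J=3$ | $J=4,5$ | $J=6$ |
|---|---|---|---|---|
| No false genes | $\rho^{1/2}$ | $\rho^{1/2}$ | $\rho^{1/2}$ | $\rho^{1/10}$ |
| No false entries | $\rho^{1/2}$ | $\rho^{1/4}$ | at least $\rho^{1/4}$ | at least $\rho^{1/4}$ |

Allowing $\binom J2$ false entries gives $O(\rho^{1-r/2})$ in every column.

The multi-spike simulation of Xu, Lei and Roeder uses disjoint supports. There, an estimate without false entries is automatically orthogonal, so the conflict cannot appear. Their fitted lupus programs do overlap: *IFIT2* in classical monocytes is listed under both PC1 and PC4.

## 5. Discussion

In the worst case, the SGPCA rate is compatible with orthogonality and error-free gene lists only when $r>1$ and there are at most $T+1$ programs. The results also identify a benefit of grouping by gene. Selecting genes rather than single entries leaves room to orthogonalize, and for $3\le J\le T+1$ this improves the exponent of the rate. In practice, one can report slightly non-orthogonal programs, or orthogonalize by pivoting and mark the pivot entries as not selected.

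Several questions remain open. We have not found $\gamma(J,t)$ exactly for $J\ge t+3$, and for fixed $t$ the bounds in Theorem 3.2(c) differ by a factor of order $\log J$. We have not determined $\mathcal R_t(F)$ for $0<F<K$ when $J\ge t+2$. Our statistical bounds do not let $J$ grow with $n$.

## Appendix A. Technical Tools

We use four classical facts.

- **(F1)** Sets and functions defined by first-order formulas in real polynomials are semialgebraic. A positive semialgebraic function on $(0,\delta)$ is asymptotic at $0$ to $cx^a$, with $c>0$ and $a\in\mathbb Q$. A semialgebraic null set lies in an algebraic hypersurface (Bochnak, Coste and Roy, 1998).
- **(F2)** Near a zero of a real polynomial $\Phi$, one has $\|\nabla\Phi\|\ge c|\Phi|^\beta$ for some $c>0$ and $\beta<1$ (Łojasiewicz, 1963).
- **(F3)** A system of $\nu+h$ equations on $\mathbb C^\nu\times\mathbb C^h$, of bidegrees at most $(d_i,d_i')$, has at most as many isolated solutions as the coefficient of $a^\nu b^h$ in $\prod_i(d_ia+d_i'b)$ (Morgan and Sommese, 1987).
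- **(F4)** If $M,M'\succeq0$, then $\|M^{1/2}-M'^{1/2}\|_F^2\le\|M-M'\|_*$ (Powers and Størmer, 1970).

**Lemma A.1.** There is $c_0>0$ with the following property. If $V,V'\in\Theta$ and $\|V-V'\|_F\le c_0\varepsilon$, then $\mathbb P_{V'}(E)\le G^{-2}$ implies $\mathbb P_V(E)\le G^{-5/4}$ for every event $E$.

*Proof.* Let $1+e_i$ be the eigenvalues of $\Sigma_{V'}^{-1/2}\Sigma_V\Sigma_{V'}^{-1/2}$. Then $\sum e_i^2\le\|\Sigma_V-\Sigma_{V'}\|_F^2\lesssim c_0^2\varepsilon^2$. Gaussian integration gives

$$\mathbb E_{V'}\Big(\frac{d\mathbb P_V}{d\mathbb P_{V'}}\Big)^4=\prod_i\big[(1+e_i)^3(1-3e_i)\big]^{-n/2}\le\exp\Big(Cn\sum_ie_i^2\Big)\le G$$

for small $c_0$. By Hölder's inequality, $\mathbb P_V(E)\le G^{1/4}\,\mathbb P_{V'}(E)^{3/4}$. ∎

**Lemma A.2.** Let $B\in\mathbb R^{t\times s}$ and $M=B^\top B$.

(a) If $M'\succeq0$ has rank at most $t$, there is $B'\in\mathbb R^{t\times s}$ with $B'^\top B'=M'$ and $\|B'-B\|_F^2\le\|M'-M\|_*$.

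(b) If $s\le t+1$ and $E$ is symmetric, there is $B'\in\mathbb R^{t\times s}$ such that $B'^\top B'$ equals $M+E$ off the diagonal and $\|B'-B\|_F^2\le2s\|E\|$.

*Proof.* (a) Take any $t\times s$ factor $B''$ of $M'$. The minimum of $\|OB''-B\|_F^2$ over orthogonal $O$ is $\operatorname{tr}M+\operatorname{tr}M'-2\|B''B^\top\|_*$. By polar decomposition,

$$\|B''B^\top\|_*=\|M'^{1/2}M^{1/2}\|_*\ge\operatorname{tr}(M'^{1/2}M^{1/2}).$$

Now apply (F4).

(b) Put $M'=M+E+\sigma I$, with $\sigma$ chosen so that $M'$ and $M$ have the same smallest eigenvalue. Then $|\sigma|\le\|E\|$ and $M'\succeq0$. If $s=t+1$, then $M$ is singular, and hence so is $M'$. In all cases $M'$ has rank at most $t$, so (a) applies. ∎

For a graph $H$ on $[J]$, let $\mathcal M_H$ be the space of symmetric matrices whose off-diagonal entries vanish outside $H$. Write $\operatorname{gap}(M)=\mu_2-\mu_1$, where $\mu_1\le\mu_2$ are the two smallest eigenvalues of $M$.

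**Lemma A.3.** Let $J\ge3$, $M_0\in\mathcal M_H$ and $\|M_0\|_F\le1$. There is $M\in\mathcal M_H$ with $\operatorname{gap}(M)=0$ and $\|M-M_0\|_F\lesssim\operatorname{gap}(M_0)^{1/(J-1)}$.

*Proof.* For a small constant $c>0$, let $M$ minimize $\operatorname{gap}(M)^{1/(J-1)}+c\|M-M_0\|_F$ over $\mathcal M_H$. Comparison with $M_0$ gives the distance bound, and comparison with $0$ gives $\|M\|_F\le2$. Suppose that $\delta=\operatorname{gap}(M)>0$.

Let $x,y$ be unit eigenvectors for $\mu_1,\mu_2$. Put $a=(y+x)/\sqrt2$, $b=(y-x)/\sqrt2$ and $\bar M=M-\frac12(\mu_1+\mu_2)I$. Then

$$\bar Ma=\tfrac\delta2b,\qquad\bar Mb=\tfrac\delta2a. \tag{A.1}$$

The variational formula for $\mu_1+\mu_2$ and the simplicity of $\mu_1$ give

$$\operatorname{gap}(M+E)\le\delta+\langle ab^\top+ba^\top,E\rangle+o(\|E\|).$$

By minimality, the projection of $ab^\top+ba^\top$ on $\mathcal M_H$ has Frobenius norm at most $\eta/2$, where

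$$\eta=2c(J-1)\,\delta^{(J-2)/(J-1)} .$$

Since $(a_ib_j)^2+(a_jb_i)^2=(a_ib_j+a_jb_i)^2-2(a_ib_i)(a_jb_j)$, it follows that

$$|a_ib_j|\le\eta\quad\text{whenever }i=j\text{ or }ij\in H. \tag{A.2}$$

As $\delta\le4$, we can make $\eta$ as small as we like through the choice of $c$.

Choose $j$ with $|b_j|\ge J^{-1/2}$. If $j$ were isolated in $H$, then (A.1) would give $a_j^2=b_j^2$, contradicting (A.2). Hence at least two coordinates of $a$ are at most $\sqrt J\eta$ in absolute value.

Relabel so that $|a_1|\ge\dots\ge|a_J|$, and put $\alpha_i=|a_i|\vee\eta$. Then $\alpha_{J-1}/\alpha_1\le J\eta$. So some $k\le J-2$ satisfies

$$\alpha_{k+1}/\alpha_k\le\zeta:=(J\eta)^{1/(J-2)}<1 .$$

In particular, $\alpha_k=|a_k|\ge\eta/\zeta$.

Let $a'$ be $a$ with its first $k$ coordinates zeroed. Let $b'$ be $b$ restricted to $[k]$ and the neighbours of $[k]$. By the choice of $k$ and (A.2),

$$\|a'\|\le\sqrt J\zeta\alpha_k,\qquad\|b'\|\le\sqrt J\eta/\alpha_k\le\sqrt J\zeta .$$

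The supports of these vectors give $(b-b')^\top\bar M(a-a')=0$. Expanding with (A.1),

$$\tfrac\delta2\big(1-\|a'\|^2-\|b'\|^2\big)=-b'^\top\bar Ma'\le C_J\,\eta\zeta .$$

Therefore $\delta\le C_J'\eta^{(J-1)/(J-2)}\le C_J''c\,\delta$. This is impossible for small $c$. ∎

**Lemma A.4.** Let $q:\mathbb R^\nu\to\mathbb R^k$ be a homogeneous quadratic map with Jacobian $q'$, and let $R>0$. Put $D=(\nu+k+1)^{Ck}$, where $C$ is a large absolute constant. There is $c=c(q,R)>0$ such that

$$\|q'(x)^\top q(x)\|\ge c\,\|q(x)\|^{2-1/D}\qquad\text{for }\|x\|\le R .$$

*Proof.* Assume $q\not\equiv0$. Choose $R'$ so that $\|(x,q(x))\|\le R'$ whenever $\|x\|\le R$. For small $s>0$, let $\phi(s)$ be the minimum of $f_0(x,y)=\|q'(x)^\top y\|^2$ under the $2k+2$ constraints

$$\pm(q_i(x)-y_i)\le0,\qquad s-\|y\|^2\le0,\qquad\|(x,y)\|^2-R'^2\le0. \tag{A.3}$$

The polynomial $\Phi=\|q\|^2$ satisfies $\langle x,\nabla\Phi\rangle=4\Phi$, so all its critical points are zeros. By (F2), compactness and (F1), $\phi(s)\sim cs^a$ for a rational $a<2$.

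It suffices to find a nonzero polynomial $P_0(s,z)$, of degree at most $D$ in $z$, with $P_0(s,\phi(s))=0$. Two terms with different powers of $z$ must then have the same order in $s$. So $a$ has denominator at most $D$, and $a\le2-1/D$. This proves the claim where $\|q(x)\|$ is small, and compactness handles the rest.

*A polynomial for all systems.* The objective $f_0$ and the constraint functions $f_i$ in (A.3) have bidegree at most $(2,2)$ in $(x,y)$. Let $\mathbf c$ range over the coefficient vectors of all systems of this format. For a set $\mathcal A$ of constraints, consider the Lagrange equations

$$f_i=0\ \ (i\in\mathcal A),\qquad\nabla f_0+\sum_{i\in\mathcal A}\ell_i\nabla f_i=0 .$$

They can be solved for the constant terms of the $f_i$, $i\in\mathcal A$, and the linear terms of $f_0$. Their complex solutions $(\mathbf c,x,y,\ell)$ therefore form an irreducible variety of the same dimension as the coefficient space.

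The projection of this variety to $\mathbf c$ either lands in a hypersurface or is dominant and generically finite. In the second case, group the unknowns as $x$ and $(y,\ell)$, and put $h=k+|\mathcal A|\le3k+2$. There are $\nu$ equations of bidegree at most $(1,3)$ and $h$ of bidegree at most $(2,2)$. By (F3), the projection has degree at most $6^h\binom{\nu+h}h$. The function $f_0$ on the variety is thus algebraic over $\mathbb C(\mathbf c)$ of at most this degree. In both cases we get a nonzero polynomial in $(\mathbf c,z)$, of at most this degree in $z$, that vanishes whenever $z$ is the objective value at a solution.

By Sard's theorem applied to the constant terms, the real $\mathbf c$ for which active gradients are linearly dependent at some point form a null set. By (F1) this set lies in a hypersurface. Multiply its equation by the polynomials for all $\mathcal A$. The product $P(\mathbf c,z)$ is nonzero, has degree at most $D$ in $z$, and vanishes whenever $z$ is a local minimum value of the real system $\mathbf c$.

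*Specialization.* Let $\mathbf c(s)$ be our system. Choose a system $\mathbf c'$ whose polynomials are all negative on the closed ball of radius $2R'$, and such that $P(\mathbf c(0)+\mathbf c',\cdot)\not\equiv0$. This is possible because the first condition defines a nonempty open set.

For small $\eta>0$, the system $\mathbf c(s)+\eta\mathbf c'$ relaxes (A.3) in that ball. Its minimum over the ball is attained in the interior, and by compactness it tends to $\phi(s)$ as $\eta\downarrow0$. We may therefore take $P_0(s,z)$ to be the lowest nonzero coefficient, in powers of $\eta$, of $P(\mathbf c(s)+\eta\mathbf c',z)$. ∎

## Appendix B. Proofs of Lemma 3.1 and Theorem 3.2

By homogeneity, the bound $\|W\|_F\le1$ in the definition of $\omega_{J,t}$ can be replaced by any fixed bound, at the cost of constants.

A *seed* of size $u$ is a block supported on two columns, which equal $\sqrt u\,e_1$ and $-\sqrt u\,e_1$. In any block within distance $\sqrt u/2$ of a seed, these two columns have inner product at most $u(-1+2^{-1/2}+1/8)<0$. A single seed with $u=x/2$ shows that $\omega_{J,t}(x)\ge x/8$.

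### B.1 Proofs of Theorem 3.2(a) and Lemma 3.1

Call a block *small* if $|S_g|\le t+1$. Suppose every pair with $Q_{ij}(W)\ne0$ is covered by a small block. Assign each such pair to one small block that covers it, and cancel the assigned inner products using Lemma A.2(b). This gives

$$\operatorname{dist}^2(W,\mathcal Z_{\mathcal S})\lesssim\|Q(W)\|. \tag{B.1}$$

If $J\le t+1$, all blocks are small. Together with the seed, this proves Theorem 3.2(a) and Lemma 3.1 in this case.

Now let $t\le J-2$. Suppose a set $S$ occurs more than $J$ times in $\mathcal S$. Stack the corresponding blocks, and multiply on the left by an orthogonal matrix that makes all rows after the first $J$ vanish. This isometry preserves $\mathcal L_{\mathcal S}$ and $Q$. Deleting all but the first $J$ of these blocks cannot decrease the distance to $\mathcal Z_{\mathcal S}$, because a solution for the shorter pattern extends by zeros.

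The supremum defining $\omega_{J,t}$ is therefore a maximum over finitely many patterns, each with at most $J2^J$ blocks. So $\omega_{J,t}$ is semialgebraic, and by compactness it tends to $0$ as $x\downarrow0$. It is also nondecreasing and at least $x/8$. Lemma 3.1 follows from (F1). ∎

### B.2 Proof of Theorem 3.2(b)

**Links.** Take *inputs* $b_0,\dots,b_t\in[-1/4,1/4]$. Let $\Gamma$ be the symmetric tridiagonal $t\times t$ matrix with unit diagonal and off-diagonal entries $b_1,\dots,b_{t-1}$. Then $\Gamma\succeq I/2$. Choose a basis $z_1,\dots,z_t$ of $\mathbb R^t$ with Gram matrix $\Gamma$, and let $z_1^*,\dots,z_t^*$ be its dual basis. Put $z_0=b_0z_1^*$ and $z_{t+1}=b_tz_t^*$.

A *link* on a list of $t+2$ distinct columns is the block holding $z_0,\dots,z_{t+1}$ in those columns. Consecutive columns form its *input pairs*, and $\langle z_k,z_{k+1}\rangle=b_k$. The first and last columns form its *output pair*. Its *output* is

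$$\langle z_0,z_{t+1}\rangle=b_0b_t(\Gamma^{-1})_{1t}=\pm\frac{b_0b_1\cdots b_t}{\det\Gamma}. \tag{B.2}$$

All other pairs of its columns are orthogonal.

We use the following *forcing property*. Suppose any $t+2$ vectors in $\mathbb R^t$ have nonzero inner products on the input pairs, and zero inner products on all pairs that are neither input nor output pairs. Then their inner product on the output pair is nonzero. Otherwise their Gram matrix would be tridiagonal with a nowhere zero superdiagonal, and so would have rank at least $t+1$.

**The bound $\gamma\le1/(t+1)$.** Let $W$ consist of a link with all inputs equal to $u$ and a seed of size $u$ on each input pair. By (B.2), $\|Q(W)\|\lesssim u^{t+1}$.

Suppose $U\in\mathcal Z_{\mathcal S}$ is within distance $\sqrt u/2$ of $W$. Its seed blocks have nonzero inner products, which its link block must cancel. Every other pair of columns of the link is covered by the link alone, so it is orthogonal there. This contradicts forcing. Hence $\operatorname{dist}^2(W,\mathcal Z_{\mathcal S})\ge u/4$, which proves the bound for every $J\ge t+2$.

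**Equality when $J=t+2$.** Let $\|W\|_F\le1$ and $\|Q(W)\|\le x\le1$. Every block is either small or *full*, meaning $S_g=[J]$. If there is no full block, (B.1) applies. If there are at least two, treat two of them as one block with $2t\ge J-1$ rows and apply Lemma A.2(b). In both cases the squared distance is $O(x)$.

Suppose there is exactly one full block. Its Gram matrix $M$ is positive semidefinite with two zero eigenvalues. Let $H$ consist of the pairs covered by the other blocks. The off-diagonal entries of $M$ outside $H$ are entries of $Q(W)$. Zeroing them gives $M_0\in\mathcal M_H$ with $\|M_0-M\|_F\lesssim x$, and hence $\operatorname{gap}(M_0)\lesssim x$.

Apply Lemma A.3 to $M_0$, and shift the diagonal so that the smallest eigenvalue is zero. We obtain $M'\in\mathcal M_H$ with

$$M'\succeq0,\qquad\operatorname{rank}M'\le t,\qquad\|M'-M\|_F\lesssim x^{1/(t+1)}.$$

By Lemma A.2(a), the full block can be moved a squared distance $O(x^{1/(t+1)})$ so that its Gram matrix is $M'$. The new value of $Q$ is supported on $H$ and has norm $O(x^{1/(t+1)})$. Now (B.1) finishes the proof. ∎

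### B.3 The lower bound in Theorem 3.2(c)

**A squaring chain.** Stage $0$ creates two columns. Each of the stages $1,\dots,L$ receives two columns $(a,b)$ from the previous stage and adds the following blocks. The symbols $c,c',d,e$ and the dots denote new columns.

1. A *fork*. This is a link on $(a,b,\dots,c)$ with an extra column $c'$ holding a copy of column $c$. We regard it as two links, on $(a,b,\dots,c)$ and $(a,b,\dots,c')$. A separate block supported on $\{c,c'\}$ cancels the inner product of the two copies.
2. A *relay*, which is a link on $(a,c',\dots,d)$.
3. A *product*, which is a link on $(c,a,d,\dots,e)$. When $t=1$, we have $e=d$.

The stage creates $3t$ columns and passes $(c,e)$ to the next stage.

If an input pair is the output pair of an earlier link, its input is minus that output. Every other input pair receives the input $u$ and a seed of size $u$. The only pairs covered by more than one fork, relay or product are $\{a,c\}$, $\{a,c'\}$, $\{a,d\}$ and, except in the last stage, $\{c,e\}$. Each is covered by exactly two blocks, once as an output and once as an input.

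All inner products in the resulting matrix $W$ cancel, except the output $y_L$ of the last product. Each product receives two inputs of size $O(|y_{k-1}|)$, where $y_0=u$. So (B.2) gives $|y_k|\lesssim|y_{k-1}|^2$, and $\|Q(W)\|\lesssim u^{2^L}$ as $u\downarrow0$. The norm of $W$ stays bounded.

Suppose $U\in\mathcal Z_{\mathcal S}$ is within distance $\sqrt u/2$ of $W$. Its seed blocks have nonzero inner products. Applying forcing to the links in order, every link of $U$ has nonzero inputs and hence a nonzero output. The last output pair is covered by only one block, which contradicts $Q(U)=0$. Thus $\operatorname{dist}^2(W,\mathcal Z_{\mathcal S})\ge u/4$.

**Reusing columns.** Give a column created at stage $k$ a *class* $\alpha$, consisting of $k\bmod3$ and its index among the columns created at that stage. There are $9t$ classes. By the prime number theorem, we can choose distinct primes $q_\alpha\le J/(9t)$, all of size $(1-o(1))J/(9t)$. Set $L=\min_\alpha q_\alpha^2-1$, and give the column the label $(\alpha,\ k\bmod q_\alpha)$. There are at most $J$ labels.

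Two columns of one block were created in the same or consecutive stages. Their classes therefore differ and determine the difference between their stages. By the Chinese remainder theorem, their labels determine both stages. So distinct covered pairs receive distinct pairs of labels.

Identifying columns with equal labels is thus an isometry of $\mathcal L_{\mathcal S}$ that preserves the equations $Q=0$ and the norm of $Q$. The result has at most $J$ columns, and so $\gamma(J,t)\le2^{-L}$. ∎

### B.4 The upper bound in Theorem 3.2(c)

A block with $t$ rows is a list of $t$ one-row blocks with the same support. So we may take $t=1$. The key point is that at most $K$ rows can obstruct a decrease of $\|Q\|$.

There are finitely many quadratic maps obtained by taking a pattern with at most $K$ rows and keeping some coordinates of $Q$. Each has at most $JK$ variables and $K$ coordinates. Lemma A.4 therefore holds for all of them on the ball of radius $3$, with a common constant and a common $D=\exp(O(J^2\log J))$.

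Let $W\in\mathcal L_{\mathcal S}$ satisfy $\|W\|_F\le2$ and $\|Q(W)\|\le x$, with $x$ small. Put $\mu=cx^{1-1/D}$ for a small constant $c$. Let $U$ minimize

$$\|Q(U)\|+\tfrac\mu2\|U-W\|_F^2$$

over $\mathcal L_{\mathcal S}$. Comparison with $W$ gives $\|U-W\|_F^2\le(2/c)x^{1/D}\le1$. We claim that $\|Q(U)\|\le x/2$.

Assume $Q(U)\ne0$ and put $y=Q(U)/\|Q(U)\|$. Let $Y_g$ be the symmetric matrix indexed by $S_g$ with zero diagonal and off-diagonal entries $y_{ij}$. First-order optimality gives $\|Q'(U)^\top y\|\le\mu$, where $Q'$ is the Jacobian on $\mathcal L_{\mathcal S}$.

If $Z=(z_g)_g\in\ker Q'(U)$, then $Q(U\pm sZ)=Q(U)+s^2Q(Z)$. Second-order optimality therefore gives

$$\sum_gz_g^\top(Y_g+\mu I)z_g\ge0\qquad\text{on }\ker Q'(U).$$

This kernel has codimension at most $K$. Hence the set $\mathcal B$ of rows with $Y_g+\mu I\not\succeq0$ has at most $K$ elements. For $g\notin\mathcal B$, positive semidefiniteness implies $|y_{ij}|\le\mu$ for every pair that $g$ covers.

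Let $\mathcal E$ be the set of pairs covered by no row outside $\mathcal B$. Then $\|y_{\mathcal E^c}\|\le\sqrt K\mu$ and $\|y_{\mathcal E}\|\ge1/2$. The map $q=Q_{\mathcal E}$ depends only on the rows in $\mathcal B$. It satisfies

$$\|q(U)\|\ge\tfrac12\|Q(U)\|,\qquad\|q'(U)^\top q(U)\|\le C_J\,\mu\|Q(U)\| .$$

Lemma A.4 now gives $\|Q(U)\|^{1-1/D}\le C_J'\,c\,x^{1-1/D}$. The claim follows for small $c$.

Start from $\|W\|_F\le1$ and repeat this step with $x,x/2,x/4,\dots$. The displacements sum to $O(x^{1/(2D)})$, so for small $x$ the iterates keep norm at most $2$. They converge to a point of $\mathcal Z_{\mathcal S}$. Thus $\omega_{J,1}(x)\lesssim x^{1/D}$, and $\gamma(J,t)\ge1/D$. ∎

## Appendix C. Statistical Upper Bounds

### C.1 Proof of Theorem 3.3(a)

Since $p\le G^2$ and $\log G=o(n)$, Bernstein's inequality and a union bound give

$$\max_{k,l}|\hat\Sigma_{kl}-(\Sigma_V)_{kl}|\lesssim\varepsilon$$

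with probability at least $1-G^{-2}$. We work on this event throughout Appendix C. Its complement contributes at most $2JG^{-2}\lesssim\varepsilon^2$ to any risk.

By Condition 3.2, the $k$th largest row norm of $V$ is $O(k^{-1/r})$. Put $\xi_k=(\|V_k\|\wedge\varepsilon)+\Delta\|V_k\|$. Splitting the sums at rank $N$, and using $\Delta^2\lesssim\varepsilon^{2-r}\lesssim\Delta$, we get

$$\sum_k\xi_k^2\lesssim\varepsilon^{2-r},\qquad\sum_k\|V_k\|\,\xi_k\lesssim\Delta. \tag{C.1}$$

*Step 1.* Let $B=V\Lambda^{1/2}$. Choose $k_0$ so that, for every $V\in\Theta$, the rows of $B$ beyond the $k_0$ largest have total squared norm at most $\lambda_J^2/4$. Since $A_{kk}=\|B_k\|^2+O(\varepsilon)$, the rows outside $I_0$ have total squared norm at most $\lambda_J^2/2$. Hence

$$B_{I_0}^\top B_{I_0}\succeq\tfrac12\lambda_J^2I. \tag{C.2}$$

By the Cauchy–Binet formula, some $J\times J$ minor of $B_{I_0}$ is bounded away from zero. Also $\det A_{PP}=(\det B_P)^2+O(\varepsilon)$ for every candidate $P$. So the chosen $B_P$ has a bounded inverse. The matrix $R=B_P^\top(B_PB_P^\top)^{-1/2}$ is orthogonal, and for large $C_1$,

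$$\max_k\|\tilde B_k-B_kR\|\le C_1\varepsilon/2 .$$

*Step 2.* A retained row has $\|B_k\|\ge C_1\varepsilon/2$, and a deleted row has $\|B_k\|\le3C_1\varepsilon/2$. In both cases $\|\check B_k-B_kR\|\lesssim\|V_k\|\wedge\varepsilon$. By (C.1), $\check B^\top\check B=R^\top\Lambda R+O(\Delta)$.

*Step 3.* Write the eigendecomposition as $\check B^\top\check B=\hat R\hat\Lambda\hat R^\top$. The spikes are distinct, so $\hat\Lambda=\Lambda+O(\Delta)$ and, after a choice of signs, $R\hat R=I+O(\Delta)$. Since $\tilde V=\check B\hat R\hat\Lambda^{-1/2}$, we obtain $\|\tilde V_k-V_k\|\lesssim\xi_k$.

*Step 4.* The last bound implies $\|\tilde V_k\|\lesssim\|V_k\|$ and $\|V_k\|\lesssim\|\tilde V_k\|+\varepsilon$. Thus $\xi_k\lesssim\varepsilon+\Delta\|\tilde V_k\|$, and for large $C_2$ every entry with $V_{kj}=0$ is deleted. Thresholding changes row $k$ by at most a constant times

$$\min\big\{\|\tilde V_k\|,\ \varepsilon+\Delta\|\tilde V_k\|\big\}\lesssim\xi_k .$$

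So $W$ has no false entries, and by (C.1),

$$\|W-V\|_F^2\lesssim\varepsilon^{2-r},\qquad\|W^\top W-I\|\lesssim\Delta. \tag{C.3}$$

Normalizing the columns of any $U$ with nonzero columns gives loss at most $2\|U-V\|_F^2$. This proves Theorem 3.3(a). ∎

### C.2 The upper bound in Theorem 3.1, and Theorem 3.3(b)

By (C.3) and Lemma 3.1, orthogonalization within the pattern moves $W$ a squared distance $O(\Delta^\gamma)$. It adds no discoveries. The loss is $O(\varepsilon^{2-r}+\Delta^\gamma)=O(\Delta^\gamma)$.

For pivoting, suppose inductively that $\|u_i-w_i\|\lesssim\Delta$ for $i<j$. Then $|\langle u_i,w_j\rangle|\lesssim\Delta$ by (C.3). By (C.2), (C.3) and the Cauchy–Binet formula, the selected pivot matrix has a bounded inverse. Hence $\|u_j-w_j\|\lesssim\Delta$.

The loss is $O(\varepsilon^{2-r}+\Delta^2)=O(\varepsilon^{2-r})$. At most $\sum_j(j-1)=K$ entries are changed, at a cost of $O(p)$ operations. ∎

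## Appendix D. Statistical Lower Bounds

In the analysis we flip the signs of the columns of $\hat V$ so that $\langle\hat v_j,v_j\rangle\ge0$. This changes neither the discoveries nor $\|Q(\hat V)\|$, and it gives $d(\hat V,V)\ge\|\hat V-V\|_F^2$.

### D.1 The lower bound in Theorem 3.1

**Construction.** By Lemma 3.1, there are a pattern $\mathcal S$ and a matrix $W\in\mathcal L_{\mathcal S}$, with boundedly many blocks and nonzero entries, such that

$$\|W\|_F\le1,\qquad\|Q(W)\|\le\Delta,\qquad\operatorname{dist}^2(W,\mathcal Z_{\mathcal S})\gtrsim\Delta^\gamma .$$

Fix a small $\kappa>0$. We build $V$ from three kinds of blocks, each placed in a different gene. Scalar entries go in the first row of their block, and all unspecified entries are zero.

- The *core* is $\kappa W$.
- For each pair $i<j$ and each $k\le N$, there are two *twin* blocks. Column $i$ equals $\kappa k^{-1/r}$ in both. Column $j$ equals $\theta_{ij}=-\kappa\varepsilon Q_{ij}(W)/\Delta$ in the first twin and zero in the second. We call $\theta_{ij}$ a *hidden entry*.
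- Each column has a *private* block, whose single entry makes the column a unit vector.

By (2.2),

$$\langle v_i,v_j\rangle=\kappa^2Q_{ij}(W)+\kappa\theta_{ij}\sum_{k\le N}k^{-1/r}=0 .$$

Also $|\theta_{ij}|\le\kappa\varepsilon\le\kappa k^{-1/r}$ for $k\le N$. So, outside the private block, the $\ell$th largest entry or gene norm of a column is at most $C\kappa\ell^{-1/r}$. For small $\kappa$, this is at most $(\ell+1)^{-1/r}$ and the squares sum to less than one. The construction uses $O(N)=o(n)$ genes. Hence $V\in\Theta$.

**Hidden entries are not selected.** Let $\hat V$ satisfy (3.1) with $F=0$. Exchanging one pair of twins gives $V'\in\Theta$ with $\|V-V'\|_F\le\sqrt2\kappa\varepsilon$. Under $V'$, a discovery at the original position of that hidden entry is false. By Lemma A.1, this discovery has probability at most $G^{-5/4}$ under $V$.

There are at most $KN\le G$ hidden entries. So, with $\mathbb P_V$-probability at least $1-G^{-1/4}-G^{-2}$, the estimator makes no false discovery and no discovery at a hidden entry.

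**Conclusion.** On this event, every block of $\hat V$ outside the core has at most one nonzero column. The restriction $\hat U$ of $\hat V$ to the core therefore satisfies $Q(\hat U)=Q(\hat V)$. It also lies in $\mathcal L_{\mathcal S}$. If $\|Q(\hat V)\|\le c\Delta$, Lemma 3.1 gives

$$\|\hat V-V\|_F\ge\operatorname{dist}(\kappa W,\mathcal Z_{\mathcal S})-\operatorname{dist}(\hat U,\mathcal Z_{\mathcal S})\ge c_1\Delta^{\gamma/2}-C(c\Delta)^{\gamma/2}.$$

For fixed $J$, the exponent $\gamma$ takes finitely many values. So for a small constant $c$, the loss is at least $c_1^2\Delta^\gamma/4$ with probability at least $1/2-o(1)$. ∎

### D.2 Proof of Theorem 3.3(c)

Use the same construction with $N=1$ and with $\varepsilon$ in place of $\Delta$. Let $W$ consist of one seed of size $\varepsilon/K$ on every pair of columns.

For $\sigma\in\{1,2\}^K$, let $V^\sigma$ place the hidden entry of the pair $i<j$ in twin $\sigma_{ij}$. All these matrices lie in $\Theta$ and are within $O(\kappa\varepsilon)$ of $V$. Apply Lemma A.1 to each. With $\mathbb P_V$-probability $1-o(1)$, the estimator makes at most $F$ false discoveries relative to every $V^\sigma$ simultaneously. We work on this event.

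Say that $i$ *owns* its private block and the twins of all pairs $i<j$. Call a pair $\{i,j\}$ *joined* if $\hat v_j$ is nonzero on a block owned by $i$, or $\hat v_i$ is nonzero on a block owned by $j$.

For each joined pair, pick one discovery that joins it. That discovery is true under $V^\sigma$ only if it lies in twin $\sigma_{ij}$ of that pair. So a single choice of $\sigma$ makes all the picked discoveries false. They are distinct, and hence at most $F<K$ pairs are joined.

Take a pair $\{i,j\}$ that is not joined. Blocks owned by $i$ or $j$ contribute nothing to $\langle\hat v_i,\hat v_j\rangle$. On the remaining blocks, $v_i$ and $v_j$ have norms $O(\sqrt\varepsilon)$ and inner product $-\kappa^2\varepsilon/K$. Put $\delta=\|\hat V-V\|_F$. Orthogonality of $\hat v_i$ and $\hat v_j$ gives

$$\kappa^2\varepsilon/K\le C\sqrt\varepsilon\,\delta+\delta^2 .$$

Thus $\delta^2\gtrsim\varepsilon$. ∎

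### D.3 Proof of Remark 3.2

In D.1, take $N=1$ and replace both $\varepsilon$ and $\Delta$ by $n^{-1/2}$. Let $V'$ exchange all pairs of twins at once. The Kullback–Leibler divergence between $\mathbb P_V$ and $\mathbb P_{V'}$ is $O(\kappa^2)$, so their total variation distance is $O(\kappa)$.

With $\mathbb P_V$-probability at least $1-2\alpha-O(\kappa)$, there is no false discovery relative to either matrix. This probability is positive for small $\kappa$. On this event no hidden entry is selected, and the conclusion of D.1 gives a loss of order at least $n^{-\gamma/2}$.

Both matrices have at most $C_J$ nonzero entries. Under either one, a false discovery rate of at most $1/(4C_J+4)$ implies a familywise error of at most $1/4$. This proves the second claim. ∎
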